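# Fast Hellinger Rates for Randomly Weighted Convex Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Empirical Risk Minimization (ERM) with arbitrary convex losses in $d$ dimensions, where each example receives an independent exponential weight. We prove that with probability $1-\delta$, the solution is an *exact* minimizer of the expected loss under a distribution whose squared Hellinger distance from the data distribution is at most $(4d+\log(1/\delta))/n$. This rate is optimal up to constants. It requires no curvature, smoothness, Lipschitz continuity or boundedness, and it fails for unweighted ERM already in two dimensions. The fast rate for exp-concave losses is one consequence. Another is that for nonsmooth Lipschitz losses, the expected loss has a subgradient of norm $O(\sqrt{d/n})$ at the returned point. We also show that the estimator generalizes with respect to any bounded evaluation loss, whatever its complexity. All of these results follow from a single stability inequality: on every sample, discarding an example changes the law of the solution by at most $3d/n$ in squared Hellinger distance, on average over the discarded example.

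## 1 Introduction

The ratio $d/n$ between dimension and sample size governs several apparently unrelated convex learning problems. It is the excess risk attainable with exp-concave losses. It is the probability that the solution of a sampled convex program violates a fresh constraint. It is also the squared error of a maximum likelihood estimate in a regular parametric model. Each of these facts has its own assumptions and its own proof.

Koren and Levy [16] explained the first of them by stability. They showed that for smooth, bounded, exp-concave losses, regularized ERM is stable *on average* on every sample. A single example may have a large influence, but the influences are controlled by leverage scores, which sum to at most $d$. They asked whether smoothness is needed, and whether the rate holds with high probability.

A more basic question lies behind these two. The bound on leverage scores is a fact about dimension and does not involve exp-concavity. Is there a stability theorem of order $d/n$ that holds for *every* convex loss? Such a theorem cannot be stated in units of loss, since the excess risk of a general convex problem need not decay faster than $1/\sqrt n$.

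In this paper we show that it holds in units of probability. We consider ERM with independent exponential weights, a classical estimator that has no tuning parameter and solves a single convex program. We prove that its output is exactly optimal for a distribution within squared Hellinger distance $O(d/n)$ of the true one, both in expectation and with high probability. In the language of numerical analysis, this is a bound on the *backward error* of learning. Properties of the loss, such as exp-concavity, serve only to convert the backward error into an excess risk.

The result also gives guarantees that do not follow from small excess risk. For nonsmooth losses, a nearly optimal point may have no small subgradient, but our estimator is nearly stationary. Its training and test errors are also close for any fixed bounded evaluation loss, with a bound of the same order as for a class of $e^{O(d)}$ hypotheses.

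Our analysis compares the laws of the estimator when an example is discarded, kept, or counted twice. For smooth losses and a slightly perturbed objective, these laws have explicit densities, with one factor depending on the gradients and one on the Hessians. Each factor can be charged to a total of $d$ examples. No norm of a gradient or a Hessian enters this count, so it survives the passage to arbitrary convex losses.

### 1.1 Related Work

Stability analysis of learning algorithms was developed by Bousquet and Elisseeff [2]. The average stability bound of [16] was extended to nonsmooth generalized linear models by Gonen and Shalev-Shwartz [13]. For Lipschitz exp-concave losses, Mehta [17] proved the rate $(d\log n+\log(1/\delta))/n$ for ERM. Puchkin and Zhivotovskiy [21] removed the logarithm under an additional local-norm assumption. For Lipschitz convex losses, Carmon et al. [7] nearly matched the lower bound of Feldman [11] on the sample complexity of ERM. Leave-one-out arguments have recently been applied to exponential weights [15] and to bagging [18, 26]. These works control the values of a given loss or prediction, whereas we control the law of the minimizer.

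The closest assumption-free precedent is the scenario approach of Calafiore and Campi [5] and Campi and Garatti [6]. There the examples are hard constraints, and at most $d$ of them support the solution. Stable compression schemes [3, 14] abstract this property, and our tail bounds adapt their subsampling argument. Sums of losses lack the property: even the sample mean has no exact compression of bounded size [9]. Theorem 5 below is a substitute that holds for all convex losses.

For stationarity, the sample complexity bounds of Foster et al. [12] require smoothness. Uniform convergence of subdifferentials holds under additional complexity conditions [23], but fails for general Lipschitz convex losses [27]. The general results of Davis and Drusvyatskiy [10] place the solution *near* an approximately stationary point.

The estimator we study is the weighted likelihood bootstrap of Newton and Raftery [19], based on Rubin's Bayesian bootstrap [24]. The change of variables in Lemma 7 is familiar from exact density formulas for M-estimators [25] and from objective perturbation in differential privacy [8]. In the latter setting, Redberg and Wang [22] related the Jacobian to leverage scores for smooth generalized linear models. The connection between stability of the output law and generalization for all bounded losses appears in Alabdulmohsin [1].

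## 2 Setup and Main Results

Let $\mathcal W\subseteq\mathbb R^d$ be compact and convex, and let $\mathcal Z$ be a standard Borel space. Let $f:\mathcal W\times\mathcal Z\to[0,\infty]$ be measurable, with $f(\cdot,z)$ convex and lower semicontinuous for every $z$. Infinite values represent constraints. For a distribution $Q$ on $\mathcal Z$ we write $Q[a]=\int a\,dQ$ and

$$F_Q(w)=Q[f(w,\cdot)].$$

We call $w$ *optimal for* $Q$ if it minimizes $F_Q$ over $\mathcal W$ and $F_Q(w)<\infty$.

The examples $z_1,\dots,z_n$ are drawn independently from an unknown distribution $P$, and we abbreviate $F=F_P$. Our only further assumption is that $F(w_0)<\infty$ for some $w_0$. After discarding a null set, $f(w_0,z)<\infty$ for all $z$.

Draw independent standard exponential weights $\omega_1,\dots,\omega_n$, and let

$$\widehat w=\operatorname*{arg\,min}_{w\in\mathcal W}\ \sum_{i=1}^n\omega_i f(w,z_i),\tag{1}$$

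with ties broken by least Euclidean norm. Compactness guarantees that this point exists, and the size of $\mathcal W$ appears in none of our bounds. Probabilities refer to both the sample and the weights.

If $P$ and $Q$ have densities $p$ and $q$ with respect to a common measure, their affinity and squared Hellinger distance are

$$A(P,Q)=\int\sqrt{pq},\qquad H^2(P,Q)=1-A(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2 .$$

**Theorem 1.** *For every $f$ and $P$ as above, the estimate $\widehat w$ in Eq. (1) satisfies the following.*

*(a) There is a probability kernel $w\mapsto Q_w$ such that $\widehat w$ is almost surely optimal for $Q_{\widehat w}$, and*

$$\mathbb E[Q_{\widehat w}]=P,\qquad \mathbb E\big[H^2(P,Q_{\widehat w})\big]\le\frac{2d}{n}.$$

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$, the point $\widehat w$ is optimal for a distribution $Q$ with*

$$H^2(P,Q)\le\frac{4d+\log(1/\delta)}{n}.$$

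No estimator achieves a better rate. To see this, let $\mathcal Z=\{0,e_1,\dots,e_d\}$, let $\mathcal W$ be its convex hull, and take $f(w,z)=\|w-z\|_2^2$. Each $w$ is optimal for exactly one distribution, the one with mean $w$. The task is then to estimate a distribution on $d+1$ points in squared Hellinger distance. For $\delta\le1/4$, the classical minimax rate for this task is of order $\min\{1,(d+\log(1/\delta))/n\}$. Theorem 1 says that, in this sense, no convex problem in $\mathbb R^d$ is harder.

Our second result concerns an evaluation loss $\ell$ that may be unrelated to $f$. We write $P_n$ for the unweighted empirical distribution.

**Theorem 2.** *Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be any measurable function, and let $V(w)$ be the variance of $\ell(w,\cdot)$ under $P$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|P_n[\ell(\widehat w,\cdot)]-P[\ell(\widehat w,\cdot)]\big|\le\sqrt{8V(\widehat w)\,t}+4t,\qquad\text{where } t=\frac{16d+2\log(2/\delta)}{n}.$$

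The class $\{\ell(w,\cdot):w\in\mathcal W\}$ may have infinite VC dimension, so this is not a uniform convergence statement.

### 2.1 Results for Exp-concave and Lipschitz Losses

We now convert the backward error into more familiar guarantees.

**Corollary 3.** *Let $\varepsilon=(4d+\log(1/\delta))/n$. With probability at least $1-\delta$, the following hold together.*

*(i) If $|f(w,z)-f(w',z)|\le C$ for all $w,w',z$, then simultaneously for all $w\in\mathcal W$,*

$$F(\widehat w)-F(w)\le\sqrt{8\varepsilon}\,\|f(\widehat w,\cdot)-f(w,\cdot)\|_{L^2(P)}+2C\varepsilon .$$

*(ii) If in addition each $f(\cdot,z)$ is $\alpha$-exp-concave, then*

$$F(\widehat w)-\min_{w\in\mathcal W}F(w)\le\Big(\frac{32}{\alpha}+20C\Big)\varepsilon .$$

*(iii) If each $f(\cdot,z)$ is $L$-Lipschitz in some norm, then $F$, extended by $+\infty$ outside $\mathcal W$, has a subgradient at $\widehat w$ of dual norm at most $L\sqrt{8\varepsilon}$.*

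*Proof.* Take $Q$ from Theorem 1(b), and put $\Delta=f(\widehat w,\cdot)-f(w,\cdot)$. Since $Q[\Delta]\le0$, we have $P[\Delta]\le\int\Delta\,(p-q)$. Part (i) follows from the Cauchy–Schwarz inequality and the identity

$$p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2 .$$

For (ii), let $w$ minimize $F$, and put $e=P[\Delta]$. Exp-concavity gives

$$f\Big(\frac{\widehat w+w}{2},z\Big)\le f(w,z)+\frac{\Delta(z)}2-\frac1\alpha\log\cosh\frac{\alpha\Delta(z)}2 .$$

Take expectations, and use the optimality of $w$ together with $\log\cosh s\ge s^2/(2+2|s|)$. This yields $P[\Delta^2]\le Be$ for $B=4/\alpha+2C$. By (i),

$$e\le\sqrt{8\varepsilon Be}+2C\varepsilon\le e/2+4B\varepsilon+2C\varepsilon,$$

which proves (ii).

For (iii), the bound $\int|p-q|\le\sqrt{8\varepsilon}$ gives $P[\Delta]\le L\sqrt{8\varepsilon}\,\|\widehat w-w\|$ for all $w$. Hence $\widehat w$ minimizes $F+L\sqrt{8\varepsilon}\,\|\cdot-\widehat w\|$, and the claim follows from the subdifferential sum rule. $\square$

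Part (ii) gives the rate of [16] for the estimator in Eq. (1), with high probability and without smoothness. To our knowledge, part (iii) is the first stationarity guarantee at the returned point itself for general nonsmooth convex losses in more than one dimension.

### 2.2 Necessity of Randomization

These results do not hold for unweighted ERM, even when its solution is unique. The example below uses hinge functions on small caps, as in [11].

**Proposition 4.** *For every $n$ there are a $3$-Lipschitz convex loss on the unit disc in $\mathbb R^2$ and a distribution $P$ such that, on every sample, the unweighted ERM solution $\bar w$ is unique and has the following properties:*

- *every $Q$ for which $\bar w$ is optimal has $H^2(P,Q)\ge0.1$;*
- *every subgradient of $F$ at $\bar w$ has norm at least $0.8$;*
- *a fixed $\{0,1\}$-valued evaluation loss has training error $0$ and test error at least $0.9$.*

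*Proof.* Let $P$ be uniform on $\{1,\dots,10n\}$, and put $u_z=\frac12(1,(n+1)^{-z})$. For a multiset $S$ of size $n$, let $\theta_S$ be the unit vector in the direction of $\sum_{z\in S}u_z$. These vectors are distinct, so there is $\gamma\in(0,1)$ with $\theta_S\cdot\theta_{S'}\le1-\gamma$ whenever $S\ne S'$. Define

$$f(w,z)=1-u_z\cdot w+2h(w,z),\qquad h(w,z)=\max_{S\not\ni z}\,(\theta_S\cdot w-1+\gamma)_+ .$$

On the sample $S$, the point $\theta_S$ uniquely minimizes the linear part of the empirical risk, and $h(\theta_S,z)=0$ for $z\in S$. Thus $\bar w=\theta_S$.

Moving from $\theta_S$ to $(1-\gamma)\theta_S$ changes $f(\cdot,z)$ by an amount at most $\gamma(1-2\cdot\mathbf 1\{z\notin S\})$. Optimality for $Q$ therefore forces $Q(S)\ge1/2$, whereas $P(S)\le0.1$. Hence $A(P,Q)\le\sqrt{0.05}+\sqrt{0.45}<0.9$. The same move decreases $F$ by at least $0.8\gamma$, which gives the second claim. For the third, take $\ell=\mathbf 1\{h>0\}$. $\square$

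## 3 Proofs of Theorems 1 and 2

We first state the stability inequality and derive both theorems from it. Fix a sample $z_1,\dots,z_n$, and consider three laws on $\mathcal W$, in which only the weights are random:

- $\mu$, the law of $\widehat w$;
- $\mu_i^-$, its law when $z_i$ is discarded;
- $\mu_i^+$, its law when $z_i$ appears twice, with independent weights.

Write $|\omega|=\sum_j\omega_j$. The estimate depends on the weights only through $\omega/|\omega|$, which is independent of $|\omega|$. Also, a sum of two standard exponentials has density $se^{-s}$. Therefore, for every measurable $E\subseteq\mathcal W$,

$$\mu_i^+(E)=\mathbb E_\omega\big[\omega_i\mathbf 1\{\widehat w\in E\}\big]=n\,\mathbb E_\omega\Big[\frac{\omega_i}{|\omega|}\mathbf 1\{\widehat w\in E\}\Big].\tag{2}$$

In particular, $\sum_i\mu_i^+=n\mu$.

**Theorem 5** (average stability in distribution). *Let $n\ge2$, and fix any $z_1,\dots,z_n$. Let $p,p_i^-,p_i^+$ be the densities of $\mu,\mu_i^-,\mu_i^+$ with respect to a common dominating measure. Then, almost everywhere,*

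$$\sum_{i=1}^n\min\Big\{p,\sqrt{p_i^-p_i^+}\Big\}\ge(n-2d)\,p,\tag{3}$$

$$\sum_{i=1}^n\sqrt{p\,p_i^-}\ge(n-3d)\,p.\tag{4}$$

*In particular,*

$$\frac1n\sum_{i=1}^nH^2(\mu,\mu_i^-)\le\frac{3d}{n}.$$

The last bound is tight within a factor of three. On $[0,1]^d$, let the first $d$ examples impose the constraints $w_j\ge1$ for $j=1,\dots,d$, and let the other losses vanish. The average is then $d/n$.

*Proof of Theorem 1.* For $k\le n$, let $\widehat w_k$ be the estimate from $k$ examples and let $\pi_k$ be its unconditional law. Let $r_k$ be the density of $\pi_k$ with respect to $\sum_{j\le n}\pi_j$. Using a regular conditional distribution, define

$$\widehat P_k=\sum_{i=1}^k\frac{\omega_i}{\omega_1+\dots+\omega_k}\,\delta_{z_i},\qquad Q_{k,w}=\mathbb E\big[\widehat P_k\mid\widehat w_k=w\big].$$

Then $\mathbb E[Q_{k,\widehat w_k}]=P$. In particular, $F_{Q_{k,w}}(w_0)<\infty$ for $\pi_k$-almost every $w$. On the event $\widehat w_k=w$ we have $F_{\widehat P_k}(w)\le F_{\widehat P_k}(w')$ for all $w'$. Integrating against the conditional law shows that $w$ is optimal for $Q_{k,w}$, for $\pi_k$-almost every $w$.

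Next we bound the affinity between $P$ and $Q_{k,w}$. Let $k>2d$, and let $a$ be a positive simple function on $\mathcal Z$. For a sample of size $k$, Eq. (3) and the AM–GM inequality give

$$2(k-2d)\,\mu(E)\le\sum_{i=1}^k\Big(a(z_i)\,\mu_i^-(E)+\frac{\mu_i^+(E)}{a(z_i)}\Big).$$

Divide by $k$ and take the expectation over the sample. The law $\mu_i^-$ does not depend on $z_i$, and Eq. (2) identifies the second term. We obtain

$$2\Big(1-\frac{2d}k\Big)\pi_k(E)\le P[a]\,\pi_{k-1}(E)+\int_EQ_{k,w}[1/a]\,d\pi_k(w).$$

Since $E$ is arbitrary, for almost every $w$,

$$2\Big(1-\frac{2d}k\Big)r_k(w)\le r_{k-1}(w)\,P[a]+r_k(w)\,Q_{k,w}[1/a].$$

This holds simultaneously for the countable family of positive rational-valued simple functions on a countable algebra generating the Borel sets of $\mathcal Z$.

For finite measures with densities $u$ and $v$, the infimum of $\int(au+v/a)$ over this family is $2\int\sqrt{uv}$. Indeed, one can truncate $\sqrt{v/u}$ away from $0$ and $\infty$ and approximate it in $L^1(u+v)$. Taking the infimum and squaring, we get

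$$\Big(1-\frac{2d}k\Big)^2r_k(w)\le A(P,Q_{k,w})^2\,r_{k-1}(w).\tag{5}$$

In particular, $\pi_k\ll\pi_{k-1}$.

For part (a), take $Q_w=Q_{n,w}$. We may assume $n>2d$, since $H^2\le1$. The ratio $r_{n-1}(\widehat w)/r_n(\widehat w)$ has expectation at most $1$. Eq. (5) and Jensen's inequality for $s\mapsto s^{-1/2}$ therefore give $\mathbb E[A(P,Q_{\widehat w})]\ge1-2d/n$.

For part (b), we may assume $n>4d$. Put $m=\lfloor n/2\rfloor$. For every $k$ with $m<k\le n$ we have $\pi_n\ll\pi_k$, so $\widehat w$ is almost surely optimal for $Q_{k,\widehat w}$. Let $Q$ be the one of these distributions that has the largest affinity with $P$. Applying Eq. (5) successively, and using $k>n/2$, gives

$$\Big(1-\frac{4d}n\Big)^{2(n-m)}r_n(\widehat w)\le A(P,Q)^{2(n-m)}\,r_m(\widehat w).$$

The event $r_n(\widehat w)<\delta\,r_m(\widehat w)$ has probability at most $\delta$. Outside this event, since $2(n-m)\ge n$,

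$$A(P,Q)\ge\Big(1-\frac{4d}n\Big)\delta^{1/n}\ge1-\frac{4d+\log(1/\delta)}n.\qquad\square$$

*Proof of Theorem 2.* We may assume $n\ge24d$, since otherwise $4t>1$. Put $m=\lfloor n/2\rfloor$, $r=n-m$ and $\gamma=1-6d/n$.

Fix the sample. For nonempty $T\subseteq[n]$, let $p_T$ be the density of the estimate computed from the examples in $T$, with respect to the sum of all these laws. By Eq. (4), whenever $|T|>m$,

$$\gamma\sqrt{p_T}\le\frac1{|T|}\sum_{i\in T}\sqrt{p_{T\setminus\{i\}}}.$$

Iterating gives $\gamma^r\sqrt{p_{[n]}}\le\mathbb E_T\sqrt{p_T}$, where $T$ is a uniformly random subset of size $m$.

Let $v:\mathcal W\times\mathcal Z\to[\frac12,\frac32]$ be measurable, and put

$$M(w)=P[1/v(w,\cdot)],\qquad \bar v(w)=P_n[v(w,\cdot)],\qquad v_T(w)=\prod_{i\notin T}v(w,z_i).$$

Maclaurin's inequality for elementary symmetric means gives $\mathbb E_T[v_T]\le\bar v^{\,r}$. By Cauchy–Schwarz,

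$$\gamma^{2r}p_{[n]}\le\mathbb E_T[p_T/v_T]\;\mathbb E_T[v_T]\le\mathbb E_T[p_T/v_T]\;\bar v^{\,r}.$$

Divide by $(M\bar v)^r$, integrate over $w$, and take the expectation over the sample. The examples outside $T$ are independent of the estimate computed from $T$, so the right-hand side becomes $1$. Thus

$$\mathbb E\big[(M(\widehat w)\,\bar v(\widehat w))^{-r}\big]\le\gamma^{-2r}.$$

By Markov's inequality, with probability at least $1-\delta/2$,

$$-\log\big(M(\widehat w)\,\bar v(\widehat w)\big)\le2\log\frac1\gamma+\frac{\log(2/\delta)}r\le t.\tag{6}$$

The last step uses $r\ge n/2$ and $\log(1/\gamma)\le8d/n$.

Now choose $v=1-y$, where

$$y(w,z)=\pm\lambda(w)\big(\ell(w,z)-P[\ell(w,\cdot)]\big),\qquad\lambda(w)=\min\Big\{\frac12,\sqrt{\frac t{2V(w)}}\Big\}.$$

Since $1/(1-y)\le1+y+2y^2$ for $|y|\le1/2$, we have $M\le1+2\lambda^2V$. The left-hand side of Eq. (6) is therefore at least $P_n[y]-2\lambda^2V$, evaluated at $\widehat w$. A union bound over the two signs shows that the generalization gap is at most $t/\lambda+2\lambda V\le\sqrt{8Vt}+4t$. $\square$

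It remains to prove Theorem 5. We start with a fact about exponential random variables, which plays the role that the leverage score bound plays in [16, Lemma 8].

### 3.1 Leverage Scores for Exponential Weights

We use two classical results. First, a linear image of a log-concave density has a log-concave density on the range of the map [20]. Second, a probability density on a Euclidean space that equals $e^{-\|y\|_2^2/2}$ times a log-concave function has covariance at most the identity [4].

**Lemma 6.** *Let $B\in\mathbb R^{d\times N}$, and let $\xi$ have density proportional to $e^{-U}$ on $[0,\infty)^N$, where*

$$U(\xi)=\sum_{j=1}^N\xi_j+\frac12\|B\xi\|_2^2 .$$

*Let $m_j$ be the mean of $\xi_j$, and let $\rho_j$ be the value at zero of its continuous density on $[0,\infty)$. Then $\rho_jm_j\le1$ for all $j$, and*

$$\sum_{j=1}^N(1-\rho_jm_j)\le d.$$

*Proof.* The density $h$ of $\xi_j$ is log-concave, so $h(0)h(s+s')\le h(s)h(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$ gives $\rho_jm_j\le1$.

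Next, integrate $\partial_j[(\xi_j-m_j)e^{-U}]$ over the orthant and normalize. The only boundary term comes from the face $\xi_j=0$, so

$$1-\mathbb E[(\xi_j-m_j)\,\partial_jU(\xi)]=\rho_jm_j.$$

Since $\partial_jU(\xi)=1+(B^{\mathsf T}B\xi)_j$, summing over $j$ gives

$$\sum_{j=1}^N(1-\rho_jm_j)=\sum_{j=1}^N\operatorname{Cov}\big(\xi_j,(B^{\mathsf T}B\xi)_j\big)=\operatorname{tr}\operatorname{Cov}(B\xi).$$

The image under $B$ of a vector of independent exponentials has a log-concave density on the range of $B$. The density of $B\xi$ is proportional to that density times $e^{-\|y\|_2^2/2}$. Hence $\operatorname{Cov}(B\xi)\preceq I_d$, and the trace is at most $d$. $\square$

### 3.2 Average Stability in Distribution

We first prove Eq. (3) for smooth losses with an auxiliary Gaussian perturbation.

**Lemma 7.** *Let $n\ge2$, and let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be twice continuously differentiable and strongly convex. Let $b\sim N(0,\sigma^2I_d)$ be independent of the weights, where $\sigma>0$. Then Eq. (3) holds for the laws of the minimizer of $\sum_i\omega_if_i(w)-b\cdot w$ over $\mathbb R^d$.*

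*Proof.* For a nonzero weight vector $\omega\ge0$, the map $w\mapsto\sum_i\omega_i\nabla f_i(w)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Let $\varphi$ be the density of $b$. Given $\omega$, the minimizer has density

$$\varphi\Big(\sum_i\omega_i\nabla f_i(w)\Big)\,\det\Big(\sum_i\omega_i\nabla^2f_i(w)\Big).$$

Fix $w$, and let $G$ be the matrix with columns $\nabla f_i(w)$. Each Hessian is a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula therefore gives

$$\det\Big(\sum_i\omega_i\nabla^2f_i(w)\Big)=\sum_{\kappa}c_\kappa\,\omega^\kappa,\qquad c_\kappa\ge0,$$

where $\kappa$ ranges over nonnegative integer vectors with $\sum_i\kappa_i=d$, and $\omega^\kappa=\prod_i\omega_i^{\kappa_i}$. Averaging over the weights, the Lebesgue densities at $w$ satisfy

$$(p,\,p_i^-,\,p_i^+)=\sum_\kappa c_\kappa\,(q_\kappa,\,q_{\kappa,i}^-,\,q_{\kappa,i}^+),$$

where

$$q_\kappa=\mathbb E[\omega^\kappa\varphi(G\omega)],\qquad q_{\kappa,i}^+=\mathbb E[\omega_i\,\omega^\kappa\varphi(G\omega)],$$

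and $q_{\kappa,i}^-$ is defined like $q_\kappa$ with $\omega_i$ set to zero.

The function $(x,y,y')\mapsto\min\{x,\sqrt{yy'}\}$ is concave and positively homogeneous, hence superadditive. It thus suffices to prove, for each $\kappa$, that

$$\sum_{i=1}^n\min\Big\{q_\kappa,\sqrt{q_{\kappa,i}^-\,q_{\kappa,i}^+}\Big\}\ge(n-2d)\,q_\kappa.\tag{7}$$

The function $s^ke^{-s}/k!$ is the density of a sum of $k+1$ standard exponentials. Up to a constant, multiplying by $\omega^\kappa$ therefore amounts to replacing each $\omega_i$ by a sum of $1+\kappa_i$ independent exponentials. Accordingly, apply Lemma 6 with $N=n+d$ to the matrix $B$ in which the $i$th column of $G/\sigma$ is repeated $1+\kappa_i$ times.

Let $J=\{i:\kappa_i=0\}$, so that $|J|\ge n-d$. Each $i\in J$ corresponds to a single column of $B$, which we also label $i$. For these indices,

$$q_{\kappa,i}^-=\rho_i\,q_\kappa,\qquad q_{\kappa,i}^+=m_i\,q_\kappa.$$

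All the products $\rho_jm_j$ lie in $[0,1]$. Hence the left-hand side of Eq. (7), divided by $q_\kappa$, is at least

$$\sum_{i\in J}\sqrt{\rho_im_i}\ \ge\ \sum_{i\in J}\rho_im_i\ \ge\ |J|-\sum_{j=1}^N(1-\rho_jm_j)\ \ge\ n-2d.\qquad\square$$

The bound does not depend on $\sigma$ or on the smoothness and curvature of the losses. The next lemma lets us remove all three.

**Lemma 8.** *Suppose that a sequence of tuples $(\mu,(\mu_i^-)_{i\le n},(\mu_i^+)_{i\le n})$ of probability measures on $\mathbb R^d$ satisfies Eq. (3), and that each component converges weakly. Then the limiting tuple satisfies Eq. (3).*

*Proof.* Eq. (3) is equivalent to the existence of nonnegative measures $\nu_1,\dots,\nu_n$ such that

$$\nu_i\le\mu,\qquad 2\nu_i\le s\mu_i^-+s^{-1}\mu_i^+\ \text{ for all rational }s>0,\qquad\sum_i\nu_i\ge(n-2d)\mu.\tag{8}$$

Indeed, the first two conditions say exactly that $\nu_i$ has density at most $\min\{p,\sqrt{p_i^-p_i^+}\}$.

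Choose such measures for each tuple in the sequence. They are dominated by a tight sequence, so they converge weakly along a subsequence. The inequalities in Eq. (8) are linear, and can be checked against nonnegative bounded continuous functions. They therefore hold in the limit. $\square$

*Proof of Theorem 5.* Extend $f_i=f(\cdot,z_i)$ by $+\infty$ outside $\mathcal W$. Its Moreau envelope

$$f_{i,k}(w)=\min_u\Big\{f_i(u)+\frac k2\|w-u\|_2^2\Big\}$$

is nonnegative and convex, has a $k$-Lipschitz gradient, and increases pointwise to $f_i$ as $k\to\infty$. Let $\tilde f_{i,k}$ be its convolution with a smooth symmetric density supported in the ball of radius $1/k$. Then $\tilde f_{i,k}$ is smooth and convex, and $0\le\tilde f_{i,k}-f_{i,k}\le1/(2k)$.

For $\eta>0$, Lemma 7 applies to the functions $\tilde f_{i,k}+\frac\eta2\|\cdot\|_2^2$. We take three successive limits. In each, we fix a nonzero weight vector $\omega\ge0$, omit the terms of weight zero, and check that the minimizer converges.

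First let $\sigma\to0$, writing $b=\sigma b_0$ for a standard Gaussian vector $b_0$. By strong convexity, the perturbation moves the minimizer by at most $\sigma\|b_0\|_2/(\eta|\omega|)$, which tends to zero.

Next let $k\to\infty$. Put $\Phi_k=\sum_i\omega_i(f_{i,k}+\frac\eta2\|\cdot\|_2^2)$, and let $\Phi$ be its increasing limit. The minimizer $w_k$ of the smoothed objective satisfies

$$\Phi_k(w_k)\le\min\Phi+|\omega|/(2k),$$

so the sequence $w_k$ is bounded. Each $\Phi_l$ is continuous, and $\Phi_l\le\Phi_k$ for $k\ge l$. Every limit point $w$ thus satisfies $\Phi_l(w)\le\min\Phi$ for all $l$, and must be the unique minimizer $w_\eta$ of $\Phi$.

Finally let $\eta\to0$, and let $w^\circ$ be the least-norm minimizer of $\sum_i\omega_if_i$. Comparing the objective at $w_\eta$ and at $w^\circ$ gives $\|w_\eta\|_2\le\|w^\circ\|_2$. The same comparison and lower semicontinuity show that every limit point of $w_\eta$ minimizes $\sum_i\omega_if_i$. Hence $w_\eta\to w^\circ$.

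Discarding $z_i$ amounts to setting $\omega_i=0$, and duplicating it amounts to adding an independent exponential to $\omega_i$. All $2n+1$ laws therefore converge weakly at each stage. Three applications of Lemma 8 prove Eq. (3).

For Eq. (4), the AM–GM inequality gives

$$\min\Big\{p,\sqrt{p_i^-p_i^+}\Big\}\le(p\,p_i^-p_i^+)^{1/3}\le\frac23\sqrt{p\,p_i^-}+\frac13\,p_i^+.$$

Sum over $i$, and use Eq. (3) together with the identity $\sum_ip_i^+=np$ from Eq. (2). This proves Eq. (4), and integrating it gives the bound on the average squared Hellinger distance. $\square$

## 4 Conclusions and Open Problems

We have shown that, once the examples are randomly weighted, average stability of order $d/n$ follows from convexity and dimension alone. The resulting estimator exactly solves a population problem within squared Hellinger distance $O((d+\log(1/\delta))/n)$ of the true one, and this rate cannot be improved in general.

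The optimal backward error does not always translate into the optimal bound for a particular criterion. For Lipschitz losses on a Euclidean ball, dimension-free excess risk bounds are attainable, whereas Corollary 3 gives $\sqrt{d/n}$. We do not know whether some dependence on $d$ is necessary for Euclidean stationarity with nonsmooth losses.

Proposition 4 shows that the weights cannot simply be dropped, but it does not say how much randomness they need. It would be interesting to determine the stability of weights that concentrate around one, and to find the best constant in the Hellinger bound of Theorem 5, which lies between $1$ and $3$.
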